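# Projective Clustering with More Than One Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-line means of $n$ points in $\mathbb R^d$ are $k$ lines through the origin that minimize the sum of squared distances to the points. They can be approximated efficiently, whereas for arbitrary lines no approximation factor is achievable unless P = NP. We ask what happens when every line must pass through one of $t$ given points, or more generally when every center must extend one of $t$ given flats by one dimension.

For every $t\ge2$ the answer is a threshold at $3tk/4$ centers. With $\lfloor 3tk/4\rfloor$ centers we approximate the optimal cost of $k$ centers up to a factor of $O(tk)$ in polynomial time. With $(1+\varepsilon)3tk/4$ centers the factor is $O(1/\varepsilon)$. Under the Unique Games Conjecture, even the factor $2^{\mathrm{poly}(n)}$ is NP-hard with $(3t/4-\varepsilon)k$ centers. In particular, for lines through two points in the plane the threshold is $3k/2$, although noise-free data can be fitted by $k$ lines. For lines, our algorithm extends to unknown origins.

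## 1 Introduction

**$k$-line means.** Statman, Rozenberg and Feldman [24] gave an $O(\log k)$-approximation in $O(ndk)$ time for clustering by $k$ lines through the origin, and used it to summarize data for projective clustering. Their observation is that such lines obey an approximate triangle inequality, so that the seeding of $k$-Means++ [3] applies to them.

**Arbitrary lines.** It is NP-hard to decide whether $k$ lines cover $n$ points in the plane [22]. This rules out every approximation factor. Minimizing the cost is also W[1]-hard in $k$ [5]. One therefore turns to bi-criteria algorithms, which return more than $k$ lines and compete with the best $k$. The general constructions of [10, 11] multiply the number of lines by a factor that grows with $n$.

**More than one origin.** Suppose that the data lie near lines that leave a few sources, such as rays from two cameras or tracks from a few collision points. Running the algorithm of [24] at each source gives no guarantee, since we do not know which points belong to which source. The triangle inequality also fails, since two unrelated lines from different sources may cross at a data point. This leads to the following question, which we have not seen studied.

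> If each of the $k$ optimal lines passes through one of $t$ given points, how many lines does an efficient algorithm need in order to approximate their cost?

We study it for given flats of any dimension, which we call *anchors*. This includes projective clustering by $j$-subspaces, each containing one of $t$ given $(j-1)$-subspaces.

**Noise-free data.** A point outside the anchors determines one center for each anchor. Fitting the data with cost zero is thus a vertex cover problem in a $t$-partite hypergraph. For $t=2$ it is solved exactly by bipartite matching, as was noted for axis-parallel lines in [14]. For general $t$, a theorem of Lovász [21, 1] gives $tk/2$ centers, and this factor is optimal for $t$-partite hypergraphs under the Unique Games Conjecture [13]. We show that noise multiplies it by exactly $3/2$.

**Related techniques.** Filtering a linear program as in [20] would give $(1+\varepsilon)tk$ centers. To do better we combine two known ideas: thresholds with a fixed sum [21, 1], and the bundling and pairing of fractional centers for $k$-median [7, 8]. Threshold rounding was also used for stabbing rectangles by axis-parallel lines [12, 18, 9]. There each rectangle must be hit exactly, whereas our rounding relies on the freedom to stretch distances. In sets clustering [15] each input also has several representatives, but they share one set of centers.

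Our lower bound follows the method of [19, 13] for turning an integrality gap into a reduction from Unique Games, with erased coordinates as in [4]. Its new ingredients are the gap instances, which are forests, and their realization by points at several scales.

### 1.1 Our contribution

We prove the following.

1. For every $t\ge2$, a deterministic polynomial-time algorithm gives an $O(1/\varepsilon)$-approximation with $(1+\varepsilon)3tk/4$ centers, for $\varepsilon\in(0,1]$. With $\lfloor3tk/4\rfloor$ centers it gives an $O(tk)$-approximation. The constants are absolute; see Theorem 6.
2. For lines through two given points in the plane, approximation within $2^{\mathrm{poly}(n)}$ is NP-hard, even with $(1+\gamma)k$ lines for some constant $\gamma>0$; see Theorem 9.
3. Under the Unique Games Conjecture, the factor $3t/4$ is optimal for every $t\ge2$; see Theorem 15.
4. A constant number of unknown origins can be found at a constant loss, given a target cost. For one unknown origin no extra lines are needed; see Theorem 17.

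| Number of anchors | Centers for noise-free data | Centers for general data |
|---|---|---|
| $1$ | $k$ | $k$ [24] |
| $2$ | $k$ | $3k/2$ (this paper) |
| $t\ge2$ | $tk/2$ [21] | $3tk/4$ (this paper) |

For $t\ge3$ our hard instances use anchors of dimension $2t-2$. We do not determine the threshold in the special case of three or more anchors that are single points. Our algorithm solves a linear program, so it does not run in linear time, and we did not optimize its constants.

## 2 Anchored Clustering

This section presents the algorithm. We solve a linear program and round its solution at each anchor separately. The anchors interact only through their rounding thresholds, which sum to one.

For an integer $m$, let $[m]=\{1,\dots,m\}$, and for a real $x$ let $x_+=\max\{x,0\}$. Running times refer to rational input.

**Definition 1 (anchored center, cost and opt).** Let $P\subset\mathbb R^d$ be a set of $n$ points with weights $w:P\to[0,\infty)$. Let $A_1,\dots,A_t$ be affine subspaces of dimension less than $d$, called *anchors*. A *center of $A_i$* is an affine subspace of dimension $\dim A_i+1$ that contains $A_i$. For a nonempty set $S$ of centers, let
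$$\operatorname{cost}(P,S)=\sum_{p\in P}w(p)\min_{F\in S}\operatorname{dist}(p,F)^2,\qquad \operatorname{opt}(P,k)=\min_{1\le|S|\le k}\operatorname{cost}(P,S).$$

Every center of $A_i$ has the form $A_i+\ell$, where $\ell$ is a line through the origin that is orthogonal to $A_i$. The *$i$-th view* $v_i(p)$ of $p$ is $p$ minus its projection on $A_i$. Let $\ell_i(p)$ be the line spanned by $v_i(p)$. If $v_i(p)=0$, take any line through the origin orthogonal to $A_i$. Put $L_i=\{\ell_i(p):p\in P\}$. The centers $A_i+\ell$ with $\ell\in L_i$ are the *candidates* of $A_i$. Finally, let $\rho(\ell,\ell')$ be the sine of the angle between two lines.

**Lemma 2.** The following hold.

(i) The function $\rho$ is a metric, and
$$\operatorname{dist}(p,A_i+\ell)=\|v_i(p)\|\,\rho(\ell_i(p),\ell).\tag{1}$$

(ii) For every center $F$ of $A_i$ there is a candidate $F'$ of $A_i$ such that $\operatorname{dist}(p,F')\le2\operatorname{dist}(p,F)$ for every $p\in P$.

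**Proof.** (i) If $\Pi,\Pi'$ are the orthogonal projections on $\ell,\ell'$, then $\rho(\ell,\ell')=\|\Pi-\Pi'\|_F/\sqrt2$. Both sides of (1) equal $\operatorname{dist}(v_i(p),\ell)$.

(ii) Write $F=A_i+\ell$, and let $\ell'\in L_i$ be closest to $\ell$. Then
$$\rho(\ell_i(p),\ell')\le\rho(\ell_i(p),\ell)+\rho(\ell,\ell')\le2\rho(\ell_i(p),\ell),$$
and the claim follows from (1). ∎

**Definition 3 (linear program).** Let $F$ range over the disjoint union of the candidates of all anchors. We minimize
$$\sum_{p,F}w(p)\operatorname{dist}(p,F)^2x_{pF}$$
subject to $0\le x_{pF}\le y_F$, $\sum_Fx_{pF}=1$ for every $p$, and $\sum_Fy_F\le k$. We call $y_F$ the *mass* of $F$.

By Lemma 2(ii), the value of this program is at most $4\operatorname{opt}(P,k)$.

We first round the masses of one anchor. Let $B(z,r)$ denote a closed ball. A space of total mass $Y$ may contain $Y/\theta$ well-separated balls of mass $\theta$. The next lemma shows that this cannot happen for all $\theta\in[a,2a]$ at once. On average over this interval, we pay only the price of its largest threshold.

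---

**Algorithm 1:** Threshold-Sets$(L,\rho,y,a)$

**Input:** A finite metric space $(L,\rho)$, masses $y:L\to[0,\infty)$ of total $Y$, and $a>0$.

**Output:** A set $H(\theta)\subseteq L$ for every $\theta\in[a,2a]$.

1. If $Y<a$, return $H(\theta)=\emptyset$ for every $\theta$.
2. For $z\in L$, let $r_z$ be the least radius such that $y(B(z,r_z))\ge a$.
3. Set $C=\emptyset$. Scan $L$ by nondecreasing $r_z$, and add $z$ to $C$ if $\rho(z,c)>2r_z$ for every $c\in C$.
4. Assign every element of $L$ to a closest element of $C$. Let $Y_c$ be the mass assigned to $c$.
5. For $c\in C$, let $c^+$ be a closest other element of $C$, and let $\delta_c=\rho(c,c^+)$. If $|C|=1$, set $\delta_c=\infty$ and skip Line 6.
6. Scan $C$ by nondecreasing $\delta_c$. Pair $c$ with $c^+$ if both are still unpaired. In each pair, call one element with the larger $Y_c$ *permanent*.
7. Return $H(\theta)=\{c\in C: c\text{ is permanent or }Y_c\ge\theta\}$.

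---

**Lemma 4.** The output of Algorithm 1 satisfies the following.

(i) If $z\in L$, $\theta\in[a,2a]$ and $y(B(z,r))\ge\theta$, then $H(\theta)$ intersects $B(z,14r)$.

(ii) If $\theta$ is uniform in $[a,2a]$, then $\mathbb E|H(\theta)|\le Y/(2a)$.

**Proof.** Both claims are trivial if $Y<a$, so assume that $Y\ge a$.

(i) Since $\theta\ge a$, we have $r\ge r_z$. By Line 3 there is $c\in C$ with $\rho(z,c)\le2r$, and so $B(z,r)\subseteq B(c,3r)$.

If $\delta_c>6r$, then all of $B(c,3r)$ is assigned to $c$. Hence $Y_c\ge\theta$ and $c\in H(\theta)$.

Otherwise, consider the moment just after $c$ is scanned in Line 6. One of $c,c^+$ is paired, and every existing pair has length at most $\delta_c$. Thus a permanent element lies within $2\delta_c\le12r$ of $c$, and within $14r$ of $z$.

(ii) Distinct $c,c'\in C$ satisfy $\rho(c,c')>2\max\{r_c,r_{c'}\}$. Hence all of $B(c,r_c)$ is assigned to $c$, and $Y_c\ge a$. An unpaired element $c$ therefore contributes
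$$\Pr[Y_c\ge\theta]=\min\Big\{1,\frac{Y_c}a-1\Big\}\le\frac{Y_c}{2a}$$
to the expectation. A pair $c,c'$ in which $c$ is permanent contributes at most
$$1+\Big(\frac{Y_{c'}}a-1\Big)=\frac{Y_{c'}}a\le\frac{Y_c+Y_{c'}}{2a}.$$
Summing over the pairs and the unpaired elements proves the claim. ∎

**Lemma 5.** Let $t\ge2$ and $a=2/(3t)$, and let $\omega$ be uniform in $[0,1)$. There are functions $\theta_1(\omega),\dots,\theta_t(\omega)$, affine on $[0,\frac12)$ and on $[\frac12,1)$, with the following properties.

(i) Every $\theta_i$ is uniform in $[a,2a]$, and $\sum_i\theta_i=1$.

(ii) For all real numbers $M_1,\dots,M_t$,
$$\Pr[\theta_i>M_i\text{ for every }i]\le6\Big(1-\sum_iM_i\Big)_+.$$

**Proof.** (i) Split $[t]$ into pairs and at most one triple. Give each pair the variables $\omega$ and $1-\omega$. Give the triple the variables $\omega$, $\{\omega+\frac12\}$ and $1-\{2\omega\}$, where braces denote the fractional part. The resulting variables $U_1,\dots,U_t$ are uniform in $[0,1]$ and sum to $t/2$. Set $\theta_i=a(1+U_i)$.

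(ii) Let $\Delta=1-\sum_iM_i=\sum_i(\theta_i-M_i)$. If $\Delta\le0$, the event is empty. Otherwise, whenever it occurs, at least $t/2$ indices satisfy $M_i<\theta_i\le M_i+2\Delta/t$. Each index does so with probability at most $2\Delta/(ta)=3\Delta$. By Markov's inequality, the probability of the event is at most $3t\Delta/(t/2)=6\Delta$. ∎

---

**Algorithm 2:** Anchored-Means$(P,w,A_1,\dots,A_t,k,m)$

**Input:** An instance as in Definition 1 with $t\ge2$, and integers $k\ge1$ and $m\ge\lfloor3tk/4\rfloor$.

**Output:** A set of at most $m$ centers.

1. Compute an optimal solution $(x,y)$ of the program in Definition 3.
2. For every $i\in[t]$, let $H_i$ be the output of Threshold-Sets on $L_i$, with the masses $y$ and $a=2/(3t)$.
3. With the thresholds of Lemma 5, let $S(\omega)=\{A_i+\ell: i\in[t],\ \ell\in H_i(\theta_i(\omega))\}$.
4. Return a cheapest set $S(\omega)$ among those of size at most $m$.

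---

**Theorem 6 (approximation).** Algorithm 2 runs in polynomial time and returns a set $S$ of at most $m$ centers such that
$$\operatorname{cost}(P,S)\le4704\cdot\frac{m+1}{m+1-3tk/4}\cdot\operatorname{opt}(P,k).$$
The fraction is at most $1+1/\varepsilon$ for $m=\lfloor(1+\varepsilon)3tk/4\rfloor$, and at most $1+3tk$ for $m=\lfloor3tk/4\rfloor$.

**Proof.** Let $K=3tk/4$, and let $\omega$ be uniform. By Lemma 4(ii),
$$\mathbb E|S(\omega)|\le k/(2a)=K.\tag{2}$$

Fix $p\in P$. Let $M_i(r)$ be the mass of the candidates of $A_i$ within distance $r$ of $p$. If $M_i(r)\ge\theta_i$ for some $i$, then $\operatorname{dist}(p,S(\omega))\le14r$. This follows from (1) and Lemma 4(i), applied to the ball of radius $r/\|v_i(p)\|$ around $\ell_i(p)$. If $v_i(p)=0$, we apply the lemma to a ball containing all of $L_i$. Since the total mass is at least $1=\sum_i\theta_i$, it also follows that $S(\omega)$ is never empty. We obtain
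$$
\begin{aligned}
\mathbb E\operatorname{dist}(p,S(\omega))^2
&=196\int_0^\infty2r\Pr[\operatorname{dist}(p,S(\omega))>14r]\,dr\\
&\le1176\int_0^\infty2r\Big(1-\sum_iM_i(r)\Big)_+dr\\
&\le1176\int_0^\infty2r\sum_{F:\operatorname{dist}(p,F)>r}x_{pF}\,dr\\
&=1176\sum_Fx_{pF}\operatorname{dist}(p,F)^2,
\end{aligned}
$$
where the first inequality is Lemma 5(ii), and the second uses $x_{pF}\le y_F$ and $\sum_Fx_{pF}=1$. Summing with the weights $w(p)$ gives
$$\mathbb E\operatorname{cost}(P,S(\omega))\le4704\operatorname{opt}(P,k).\tag{3}$$

By (2) and Markov's inequality, $|S(\omega)|\le m$ with probability at least $1-K/(m+1)>0$. Conditioning (3) on this event proves the bound. The two special cases follow from $m+1>(1+\varepsilon)K$ and from $\lfloor K\rfloor+1-K\ge1/4$, respectively.

Finally, $S(\omega)$ changes only at $\omega=1/2$ or when some $\theta_i$ crosses one of the masses $Y_c$ of its anchor. There are $O(nt)$ such values, so Line 4 takes polynomial time. ∎

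## 3 Lower Bounds on the Number of Centers

This section shows that $3t/4$ cannot be improved. Noise allows a point to ask for any line from a narrow bundle, and bundles can be nested. We first express this as a covering problem on forests.

**Definition 7 (forest cover).** An instance consists of rooted forests $T_1,\dots,T_t$, whose trees are complete binary trees of height at most two, and a nonempty list of *clauses*. A clause is a nonempty set of nodes with at most one node from each forest. A set $X$ of leaves *hits* a node if it contains a leaf of that node's subtree. It is a *cover* if it hits some node of every clause. Two nodes of a forest are *incomparable* if their subtrees are disjoint.

The instance is *simple* if $t=2$, every tree has two leaves, and every clause is either one root or two leaves.

**Lemma 8.** Let an instance of forest cover have $Q$ leaves, let $n_0$ be $Q$ times its number of clauses, and let $G\ge1$ be an integer. In time polynomial in the size of the instance and in $\log G$, we can compute $t$ anchors in $\mathbb R^{2t}$, a set $P$ of at most $n_0$ points with unit weights, and $Z>0$, such that for every $m\ge1$:

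(i) if there is a cover of size at most $m$, then $\operatorname{opt}(P,m)\le Z$;

(ii) otherwise, $\operatorname{opt}(P,m)>GZ$.

For a simple instance we can instead take $P\subset\mathbb R^2$, with the anchors $(0,0)$ and $(1,0)$.

**Proof.** Add $Q$ *dummy* trees, each a single node, to every forest. For every clause and every $c\in[Q]$, complete the clause to a tuple $(\nu_1,\dots,\nu_t)$, using the $c$-th dummy of each forest that the clause omits. Every tuple will give one point of $P$.

Let $\ell(z)$ be the line spanned by $(z,1)$. For $z,z'\in[0,2]$,
$$\rho(\ell(z),\ell(z'))=\frac{|z-z'|}{\sqrt{(1+z^2)(1+z'^2)}}\ge\frac{|z-z'|}5.\tag{4}$$
Each node $\nu$ will get a position $z(\nu)\in[0,2]$ and a tolerance $\kappa(\nu)>0$. The $i$-th view of the point of a tuple will be $\lambda_i\cdot(z(\nu_i),1)$ for some $\lambda_i>0$, in fixed orthonormal coordinates for each anchor. We will choose these so that, for some $\gamma_0,\gamma_1>0$ with $\gamma_1^2>Gn_0\gamma_0^2$:

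* (a) Incomparable nodes of a forest satisfy $|z(\nu)-z(\nu')|\ge5(\kappa(\nu)+\kappa(\nu'))$.
* (b) In every tuple, $\lambda_i|z(\nu_i)-z(\nu)|\le\gamma_0$ for every leaf $\nu$ in the subtree of $\nu_i$.
* (c) In every tuple, $\lambda_i\kappa(\nu_i)\ge\gamma_1$.

*These properties suffice.* Set $Z=n_0\gamma_0^2$. Given a cover, take the center $A_i+\ell(z(\nu))$ for each of its leaves $\nu\in T_i$. By (b), every point is within $\gamma_0$ of a center. This proves (i).

Now suppose that no cover has size at most $m$. Then $m<Q$. Suppose also that at most $m$ centers have cost less than $\gamma_1^2$, and fix one anchor for each of them. Say that $A_i+\ell$ is *near* $\nu\in T_i$ if $\rho(\ell,\ell(z(\nu)))<\kappa(\nu)$. By (1) and (c), every tuple has a node that is near some center.

By (a) and (4), the nodes near one center lie on one root-to-leaf path. In particular, a center is near at most one dummy. Since $m<Q$, there is $c$ such that no center is near the $c$-th dummy of any forest. The tuples with this index show that every original clause has a node near some center. Replace each center that is near an original node by the last leaf of its path. This gives a cover of size at most $m$, a contradiction. Thus $\operatorname{opt}(P,m)\ge\gamma_1^2>GZ$.

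*Construction in $\mathbb R^{2t}$.* Let $\sigma=1/(61Qn_0G)$. Split the coordinates into $t$ blocks of two, and let $A_i$ be the subspace on which block $i$ vanishes. The $i$-th view of a point is its $i$-th block, so the views can be chosen freely.

Number the trees of each forest, including the dummies, by distinct integers $b\in\{0,\dots,2Q-1\}$. For a node $\nu$ at depth $h$ in tree $b$, reached by the bits $\beta_1,\dots,\beta_h$, set
$$z(\nu)=\frac bQ+\sum_{s=1}^h\beta_s\sigma^s,\qquad\kappa(\nu)=\frac{\sigma^h}{20Q}.$$
Use $\lambda_i=\sigma^{-h}$ when $\nu_i$ has depth $h$.

Distinct nodes at depth $h$ are at least $\sigma^h/Q$ apart. Their descendants are within $2\sigma^{h+1}\le\sigma^h/(2Q)$ of them. Hence incomparable nodes whose smaller depth is $h$ are at least $\sigma^h/(2Q)$ apart, which gives (a). Properties (b) and (c) hold with $\gamma_0=2\sigma$ and $\gamma_1=1/(20Q)$.

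*Construction in the plane.* In each forest, number the original trees by distinct $b\in\{0,\dots,Q-1\}$, and number the dummies separately in the same way. The root of tree $b$ has position $z=\sigma(1+b/Q)$, and its leaves have positions $z$ and $z+\sigma^2$. Dummy $b$ has position $1+b/Q$. The original leaves have tolerance $\sigma^2/10$. All other nodes have the larger tolerance $\sigma/(20Q)$. Siblings are $\sigma^2$ apart, and other incomparable nodes are at least $\sigma/(2Q)$ apart, so (a) holds.

A tuple with positions $z_1,z_2$ gives the point
$$p=\frac{(z_1,1)}{z_1+z_2},\qquad\text{for which}\qquad p-(1,0)=\frac{(-z_2,1)}{z_1+z_2}.$$
After reflecting the coordinates of the second view, both views have the required form with $\lambda_i=1/(z_1+z_2)$. For two original leaves, $\lambda_i\ge1/(4\sigma)$. For a root and a dummy, $\lambda_i\in[1/3,1]$. Hence (b) and (c) hold with $\gamma_0=\sigma^2$ and $\gamma_1=\sigma/(60Q)$.

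In both constructions $\gamma_1/\gamma_0\ge1/(60Q\sigma)>n_0G$, as required. ∎

**Theorem 9 (two origins).** There is $\gamma>0$ such that the following is NP-hard for every integer constant $c\ge1$. Given $n$ points in the plane with unit weights, the anchors $(0,0)$ and $(1,0)$, an integer $k$ and $Z>0$, distinguish between
$$\operatorname{opt}(P,k)\le Z\qquad\text{and}\qquad\operatorname{opt}(P,\lfloor(1+\gamma)k\rfloor)>2^{n^c}Z.$$

**Proof.** For a cubic graph $(V,E)$, let $u^*$ be the least number of monochromatic edges in a two-coloring. By [6], there is $\gamma'>0$ such that it is NP-hard, given the graph and an integer $b\le|E|$, to distinguish $u^*\le b$ from $u^*>b+\gamma'|E|$.

Put in $T_1$ a tree with leaves $v_0,v_1$ for each vertex $v$. Put in $T_2$ a tree with leaves $e_0,e_1$ for each edge $e$. Every root is a clause. For each edge $e=uv$, with its ends in a fixed order, add the clauses
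$$\{u_0,e_1\},\quad\{u_1,e_0\},\quad\{v_0,e_0\},\quad\{v_1,e_1\}.$$
From each tree, a cover takes either one leaf, which is a color, or both leaves. In the second case we call the tree *doubled*. The four clauses say that $e$ has the color of $u$ and the color opposite to that of $v$. Each of these two requirements is waived if one of its trees is doubled.

An optimal coloring gives a cover that doubles only the $u^*$ monochromatic edges. Conversely, in any cover, an undoubled edge between undoubled vertices is bichromatic. Color the doubled vertices one at a time, each against the majority of its colored neighbors. Each creates at most one monochromatic edge. Hence at least $u^*$ trees are doubled.

The smallest cover thus has $|V|+|E|+u^*$ leaves. Take $k=|V|+|E|+b\le3|E|$ and $\gamma=\gamma'/3$, and apply Lemma 8 with $G=2^{n_0^c}$. ∎

To reach the exact threshold we use forests on which threshold rounding is as wasteful as possible.

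**Definition 10 (gadget).** A *gadget* is an integer $N\ge2$ together with a forest $\Gamma$, as in Definition 7, whose leaves have positive integer masses. The mass of a node is the total mass of the leaves in its subtree. Let $Y$ be the total mass of all leaves. Let $g(\theta)$ be the largest number of pairwise incomparable nodes of mass greater than $\theta$. We define
$$\operatorname{val}=\min\Big\{\sum_{i=1}^tg(\theta_i):\ \theta_i\in\mathbb Z_{\ge0},\ \sum_{i=1}^t\theta_i<N\Big\}.$$
The *ratio* of the gadget is $\operatorname{val}/(tY/N)$.

**Lemma 11.** The following hold.

(i) For $t=2$ there is a gadget of ratio $3/2$ that consists of one tree with two leaves.

(ii) For all integers $t\ge2$ and $q\ge1$ there is a gadget of ratio at least $\frac{3t}4\cdot\frac{3q}{3q+1}$.

**Proof.** (i) Let $N=2$, and give both leaves mass one. Then $g(0)=2$ and $g(1)=1$. Hence $\operatorname{val}=3$, while $tY/N=2$.

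(ii) Let $N=3qt$. For every $s\in\{q+1,\dots,2q\}$, take a tree with four leaves of mass $s$. Then $Y=2q(3q+1)$, and
$$g(\theta)=\sum_s\big(2\cdot\mathbf 1[s>\theta]+\mathbf 1[2s>\theta]+\mathbf 1[4s>\theta]\big).$$
At least $\varphi(x)=\min\{q,(2q-x)_+\}$ values of $s$ exceed $x$. Hence
$$g(\theta)\ge2\varphi(\theta)+\varphi(\theta/2)+\varphi(\theta/4).$$
The right side takes the values $4q,4q,2q,q,0$ at $\theta=0,q,2q,4q,8q$. It is affine between these points and zero after them. Therefore $g(\theta)\ge3q-\theta/2$ for every $\theta\ge0$, and
$$\operatorname{val}\ge3qt-N/2=3qt/2.$$
Dividing by $tY/N=2(3q+1)/3$ proves the claim. ∎

We use the Unique Games Conjecture of Khot [16] in the following form. It is equivalent to the original by Khot and Regev [17]; see also [4].

**Conjecture 12 (Unique Games).** For every $\zeta>0$ there is an integer $R$ for which the following is NP-hard. We are given a biregular bipartite graph $(U,V,E)$ with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labeling $\chi:U\cup V\to[R]$ *satisfies* $uv$ if $\pi_{uv}(\chi(u))=\chi(v)$. Distinguish between two cases.

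* *Yes:* some labeling satisfies all edges incident to some $V'\subseteq V$ with $|V'|\ge(1-\zeta)|V|$.
* *No:* every labeling satisfies at most a $\zeta$-fraction of the edges.

For a function $f$ on a product probability space, the *influence* $\operatorname{Inf}_r(f)$ is the expected variance of $f$ over coordinate $r$ when the other coordinates are fixed. It is convex in $f$. A distribution on $\Omega^s$ is *connected* if any two tuples of its support are joined by a path inside the support that changes one entry at a time.

**Theorem 13 (Theorem 1.14 and Lemma 2.9 of [23]).** Let $\Omega$ be finite, let $s\ge2$, let $\mathcal D$ be a connected distribution on $\Omega^s$, and let $\eta>0$. There is $\tau>0$ such that the following holds for every $R$. Draw $x_1,\dots,x_s\in\Omega^R$ by choosing the tuples $(x_1(r),\dots,x_s(r))$ independently from $\mathcal D$. Suppose that each of $f_1,\dots,f_s:\Omega^R\to[0,1]$ has mean at least $\eta$ and all influences at most $\tau$, under the distribution of its argument. Then $\mathbb E\prod_if_i(x_i)>0$.

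**Lemma 14.** Fix $t\ge2$, a gadget, and a number $\beta\ge1$ smaller than its ratio. Under Conjecture 12 it is NP-hard, given an instance of forest cover and $k$, to distinguish whether some cover has at most $k$ leaves or every cover has more than $\beta k$ leaves. For the gadget of Lemma 11(i), the instances are simple.

**Proof.** Let $|\Gamma|$ be the number of nodes of the gadget. Choose $\eta=1/h$, with an integer $h\ge2$ so large that
$$\beta t\,(Y/N+3\eta|\Gamma|)<(1-\eta)^2\operatorname{val}.\tag{5}$$
We reduce from Conjecture 12, with a constant $\zeta\le\eta$ that is fixed at the end.

*Arcs and types.* In each tree of $\Gamma$, give the leaves consecutive intervals of integers from left to right, with sizes equal to their masses. For a node $\nu$, let $I(\nu)\subseteq\mathbb Z_N$ be the union of the intervals of its leaves, reduced modulo $N$. This is an arc whose size is the smaller of $N$ and the mass of $\nu$.

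A *type* is a tuple $(\nu_i)_{i\in J}$ of nodes of $\Gamma$, with $J\subseteq[t]$, whose total mass is at least $N$ and falls below $N$ if any entry is removed. For each type, lay its arcs end to end. This gives shifts $s_i$ such that the arcs $I(\nu_i)-s_i$ cover $\mathbb Z_N$.

Let $\Omega=\mathbb Z_N\cup\{*\}$. A tuple $(\xi_i)_{i\in J}\in\Omega^J$ is *compatible* with the type if there is $z\in\mathbb Z_N$ such that $\xi_i\in\{z+s_i,*\}$ for all $i\in J$. By the choice of the shifts,
$$\text{every compatible tuple has an index }i\text{ with }\xi_i\in I(\nu_i)\cup\{*\}.\tag{6}$$

To *erase* a string means to replace each entry by $*$ independently with probability $\eta$. Let $\mu_1$ be the distribution of a uniform element of $\mathbb Z_N$ after one erasure, and let $\mu_2$ be its distribution after two. The probabilities of $\mu_2$ are positive multiples of $1/B$, where $B=Nh^2$.

*The instance.* For every $i\in[t]$, $v\in V$ and $x\in\Omega^R$, the forest $T_i$ contains $B^R\mu_2^{\otimes R}(x)$ copies of $\Gamma$ with the *name* $(v,x)$. Each forest thus has $\Lambda=|V|B^R$ copies.

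Consider a type $(\nu_i)_{i\in J}$, a vertex $u\in U$, and neighbors $v_i$ of $u$ and strings $x_i\in\Omega^R$ for $i\in J$. Suppose that
$$\big(x_i(\pi_{uv_i}(r))\big)_{i\in J}\text{ is compatible for every }r\in[R].\tag{7}$$
For every choice of one copy named $(v_i,x_i)$ in each $T_i$, $i\in J$, we add the clause that consists of the nodes $\nu_i$ of these copies. We set
$$k=\lfloor t\Lambda\,(Y/N+3\eta|\Gamma|)\rfloor.$$
The instance has polynomial size, since $t$, $R$, $B$ and $\Gamma$ are fixed. For the gadget of Lemma 11(i), a type is one root or two leaves, so the instance is simple.

*Yes case.* In a copy named $(v,x)$, take all leaves if $v\notin V'$ or $x(\chi(v))=*$. Otherwise, take the leaves whose arcs contain $x(\chi(v))$.

A clause with some $v_i\notin V'$ is hit. Any other clause is hit by (6) and (7), applied with $r=\chi(u)$. In a random copy, a leaf of mass $s$ is taken with probability at most $s/N+2\eta+\zeta$. Hence this cover has at most $k$ leaves.

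*No case.* Let $X$ be a cover. For a node $\nu$ of $\Gamma$, let $f_{i,\nu,v}(x)$ be the fraction of the copies named $(v,x)$ in $T_i$ in which $X$ does not hit $\nu$. On $(\Omega^R,\mu_1^{\otimes R})$, define
$$F_{i,\nu,v}(x)=\mathbb E\,f_{i,\nu,v}(x'),\qquad F_{i,\nu,u}(x)=\mathbb E_v\,F_{i,\nu,v}(x\circ\pi_{uv}^{-1}),$$
where $x'$ is obtained by erasing $x$, and in the second expression $v$ is a random neighbor of $u$. The mean of $F_{i,\nu,u}$ is the probability that $\nu$ is not hit in a random copy in $T_i$ that belongs to a random neighbor of $u$.

We first bound the total influence. On one coordinate, erasure maps a function $\psi$ to $(1-\eta)\psi+\eta\psi(*)$. As a map from $L^2(\mu_2)$ to $L^2(\mu_1)$, it preserves constants and means. The variance of the image is
$$(1-\eta)^2\operatorname{Var}_{\mu_1}\psi\le(1-\eta)\operatorname{Var}_{\mu_2}\psi,$$
since $\mu_2\ge(1-\eta)\mu_1$. Let $f_{i,\nu,v}=\sum_{W\subseteq[R]}f_W$ be the orthogonal Efron–Stein decomposition under $\mu_2^{\otimes R}$. Taking tensor products gives
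$$\sum_{r\in[R]}\operatorname{Inf}_r(F_{i,\nu,v})\le\sum_W|W|(1-\eta)^{|W|}\|f_W\|_2^2\le1/\eta.\tag{8}$$

Let $\theta_i(u)$ be the largest mass of a node $\nu$ with $\mathbb EF_{i,\nu,u}\ge\eta$, or zero if there is no such node. Call $u$ *regular* if $\sum_i\theta_i(u)<N$.

There are $g(\theta_i(u))$ incomparable nodes of mass greater than $\theta_i(u)$. Each is hit with probability at least $1-\eta$ in a random copy in $T_i$ of a random neighbor of $u$. They must be hit by different leaves, so such a copy contains at least $(1-\eta)g(\theta_i(u))$ leaves of $X$ on average. Summing over $i$, averaging over $u$ and using biregularity, we obtain
$$|X|\ge\Lambda(1-\eta)\operatorname{val}\cdot\Pr[u\text{ is regular}].\tag{9}$$

It remains to show that almost every $u$ is regular. If $u$ is not regular, there is a type $(\nu_i)_{i\in J}$ with $\mathbb EF_{i,\nu_i,u}\ge\eta$ for every $i\in J$. Let $\mathcal D$ be the distribution obtained by erasing $(z+s_i)_{i\in J}$, for a uniform $z\in\mathbb Z_N$. Its marginals are $\mu_1$, and its support is the set of compatible tuples. It is connected, since every compatible tuple can be changed to $(*,\dots,*)$ one entry at a time.

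Further erasures preserve compatibility. Moreover, $\prod_{i\in J}f_{i,\nu_i,v_i}(x_i)=0$ whenever (7) holds, since otherwise some clause is not hit. Therefore
$$\mathbb E_{\mathcal D^{\otimes R}}\prod_{i\in J}F_{i,\nu_i,u}(x_i)=0.$$
This is impossible if $|J|=1$. By Theorem 13, some $F_{i,\nu_i,u}$ thus has a coordinate $r$ of influence greater than $\tau$. There are finitely many types, so we may take $\tau$ to depend only on $t$, $\eta$ and the gadget. Give $u$ the label $r$.

By convexity, and since influences are at most one, at least a $\tau/2$-fraction of the neighbors $v$ of $u$ satisfy
$$\operatorname{Inf}_{\pi_{uv}(r)}(F_{i,\nu_i,v})\ge\tau/2.$$
For each $v\in V$, list all coordinates that have influence at least $\tau/2$ on one of its $t|\Gamma|$ functions $F_{i,\nu,v}$. By (8), the list has at most $2t|\Gamma|/(\eta\tau)$ elements. Label $v$ by a random element of its list, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least
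$$\Pr[u\text{ is not regular}]\cdot\frac{\eta\tau^2}{4t|\Gamma|}.$$
Fix $\zeta=\min\{\eta,\ \eta^2\tau^2/(4t|\Gamma|)\}$. In the no case it follows that $\Pr[u\text{ is not regular}]\le\eta$. By (9) and (5), $|X|\ge\Lambda(1-\eta)^2\operatorname{val}>\beta k$. ∎

**Theorem 15 (the threshold is sharp).** Assume Conjecture 12. Fix integers $t\ge2$ and $c\ge1$, and a number $\beta\in[1,3t/4)$. Given $n$ points in $\mathbb R^{2t}$ with unit weights, $t$ anchors, an integer $k$ and $Z>0$, it is NP-hard to distinguish between
$$\operatorname{opt}(P,k)\le Z\qquad\text{and}\qquad\operatorname{opt}(P,\lfloor\beta k\rfloor)>2^{n^c}Z.$$
For $t=2$ this also holds for lines through the points $(0,0)$ and $(1,0)$ in the plane.

**Proof.** By Lemma 11(ii) there is a gadget of ratio greater than $\beta$. Apply Lemma 14, and then Lemma 8 with $G=2^{n_0^c}$. For the plane, use the gadget of Lemma 11(i), whose instances are simple. ∎

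## 4 Lines through Unknown Origins

In this section the anchors are points that are not given. The optimal cost then need not be attained, since an origin may escape to infinity. We therefore work with a target cost $Z>0$. We assume that $n,d\ge2$.

**Lemma 16.** Given $P$, $w$ and $Z$, we can compute in polynomial time a set $\mathcal O$ of $O(n^4\log n)$ points with the following property. If $k$ lines, each through one of $t$ points, have cost at most $Z$, then $\operatorname{opt}(P,k)\le435Z$ for some $t$ anchors from $\mathcal O$.

**Proof.** Call a line *spanned* if it contains two points of $P$. For every line $\ell$ there is a spanned line $\ell'$ such that
$$\operatorname{dist}(p,\ell')\le4\operatorname{dist}(p,\ell)\qquad\text{for every }p\in P.\tag{10}$$
This is standard; see [10]. Translate $\ell$ to its closest input point $q$, which at most doubles all distances. Then apply Lemma 2(ii) to $P\setminus\{q\}$ with the anchor $q$.

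*Moving an origin to a spanned line.* Let $o$ be one of the $t$ points, and let $\ell_1,\dots,\ell_s$ be the lines assigned to it. Let $o'$ be the point of $\ell_1'\cup\dots\cup\ell_s'$ that is closest to $o$. If $o'=o$, we keep the lines. Otherwise, let $o_i$ be the projection of $o$ on $\ell_i'$, and define the affine map
$$\Phi_i(x)=x+\frac{\langle x-o_i,\,o-o_i\rangle}{\|o-o_i\|^2}\,(o'-o).$$
It sends $o$ to $o'$, so $\Phi_i(\ell_i)$ is contained in a line $\ell_i''$ through $o'$. Since $o-o_i$ is orthogonal to $\ell_i'$ and $\|o'-o\|\le\|o-o_i\|$, we have $\|\Phi_i(x)-x\|\le\operatorname{dist}(x,\ell_i')$. If $x$ is the projection of $p\in P$ on $\ell_i$, then
$$\operatorname{dist}(p,\ell_i'')\le\|p-x\|+\operatorname{dist}(x,\ell_i')\le2\|p-x\|+\operatorname{dist}(p,\ell_i')\le6\operatorname{dist}(p,\ell_i),$$
where the last inequality holds by (10).

By Lemma 2(ii), at the price of another factor of two, each line may be taken through $o'$ and an input point $q\ne o'$. After doing this for all origins, the cost is at most $144Z$.

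*Discretizing a spanned line.* Parametrize a spanned line affinely as $o(\xi)$. For $p,q\in P$, let $c_{pq}(\xi)$ be $w(p)$ times the squared distance from $p$ to the line through $o(\xi)$ and $q$. That is,
$$c_{pq}(\xi)=w(p)\Big(\|p-q\|^2-\frac{\langle p-q,\,o(\xi)-q\rangle^2}{\|o(\xi)-q\|^2}\Big).$$
For $h=0,\dots,\lceil\log_2n\rceil$, the equation $c_{pq}(\xi)=145Z/2^h$ has degree at most two. Mark its solutions, unless it holds identically. Also mark the values with $o(\xi)\in P$. The $O(n^2\log n)$ marks split the line into open intervals. Let $\mathcal O$ contain one rational point from each interval of each spanned line.

By continuity, we can move every origin $o'$ slightly along its spanned line to an unmarked position, keeping the points $q$, so that the cost is at most $145Z$. Now move it to the representative of its interval. No function $c_{pq}$ crosses a level $145Z/2^h$ during this move. Hence a term $c$ of the cost becomes at most $2c+145Z/n$, and the total cost is at most $435Z$. ∎

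**Theorem 17 (unknown origins).** Fix $t$, and let $P$, $w$, $k$ and $Z>0$ be given. Suppose that some $k$ lines, each through one of $t$ points, have cost at most $Z$. Then the following can be computed in polynomial time.

(i) For $t=1$: at most $k$ concurrent lines of cost at most $435\alpha Z$, using any polynomial-time $\alpha$-approximation for $k$-line means.

(ii) For $t\ge2$ and $\varepsilon\in(0,1]$: $t$ points and at most $(1+\varepsilon)3tk/4$ lines through them, of cost $O(Z/\varepsilon)$.

**Proof.** Try every $t$-tuple of anchors from the set $\mathcal O$ of Lemma 16. For each tuple, run the given approximation algorithm if $t=1$, or Algorithm 2 if $t\ge2$. Return the cheapest solution. The bounds follow from Lemma 16 and Theorem 6. ∎

In (i), the randomized algorithm of [24] gives $\alpha=O(\log k)$. By Lemma 2, a constant-factor algorithm for metric $k$-means, such as [2], gives $\alpha=O(1)$.
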